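\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\sf E}}
\newcommand{\K}{{\sf K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf The Number of Particles Needed for Gain Function\\ Approximation in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
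\maketitle

\begin{abstract}
The gain of the feedback particle filter is obtained from a weighted Poisson equation whose weight is known only through particles. We determine how many independent particles are needed to approximate the gain to accuracy $\delta$ in dimension $d$. The observation function is Lipschitz. The log-density has a bounded Hessian and satisfies a curvature condition, which holds for strongly log-concave densities and for products of Gaussian mixtures with bounded means and a common variance. When the constants in these conditions are fixed, the minimax answer is $d^{\Theta(1/\delta)}$, for $d^{-1/2}\le\delta\le\delta_0$. The upper bound is attained by the polynomial Galerkin algorithm and rests on a dimension-free estimate of its bias. The lower bound applies to all algorithms. In contrast, the kernel-based (diffusion map) algorithm, with any bandwidth chosen from the particles alone, needs $\exp(cd^{1/3})$ particles to reach a small fixed accuracy for all Lipschitz observation functions, even when the density is a standard Gaussian.
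\end{abstract}

\section{Introduction}

The subject of this paper is the cost, in high dimensions, of solving a linear partial differential equation from samples. The equation comes from the continuous-time filtering model
\begin{subequations}
\begin{align}
\ud X_t &= a(X_t)\ud t+\ud B_t,\\
\ud Z_t &= h(X_t)\ud t+\ud W_t,
\end{align}
\end{subequations}
with hidden state $X_t\in\R^d$, scalar observation $Z_t$, and independent standard Wiener processes $B$ and $W$.

The feedback particle filter (FPF) of Yang, Mehta and Meyn~\cite{YMM} represents the posterior of $X_t$ by $N$ equally weighted particles,
\[
\ud X^i_t=a(X^i_t)\ud t+\ud B^i_t+\K_t(X^i_t)\circ\big(\ud Z_t-\tfrac{h(X^i_t)+\hat h_t}{2}\ud t\big).
\]
At each time the gain is $\K=\nabla\phi$, where
\begin{equation}
-\Delta_\rho\phi:=-\frac1\rho\nabla\cdot(\rho\nabla\phi)=h-\hat h .
\label{eq:poisson}
\end{equation}
Here $\rho$ is the current density of the particles and $\hat h=\int h\rho\ud x$; see~\cite{LMMR} for well-posedness. Since $\rho$ is unknown, the gain has to be computed from the particles themselves.

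Taghvaei and Mehta~\cite{TM16} compared two algorithms for this task. For the Galerkin algorithm they proved an error bound when the basis consists of eigenfunctions of $\Delta_\rho$. These are not available in practice, and polynomials are used instead. They pointed to the growth of the basis with $d$ as the main drawback, and introduced a kernel-based algorithm that needs no basis. The latter was analyzed further in~\cite{TMM,PS}; see the survey~\cite{survey}. A Hermite--Galerkin method based on a density estimate is studied in~\cite{WSL}. These analyses are asymptotic in $N$ for fixed $d$, and the sampling error in~\cite[Prop.~3.4]{TMM} contains the factor $\epsilon^{-d}$, where $\epsilon$ is the bandwidth. They leave open whether any algorithm can compute a non-constant gain from a number of particles that is polynomial in $d$.

The contributions of this paper are the following. They concern independent particles, under Assumptions A1--A3 of Sec.~\ref{sec:prelim} with constants that do not depend on $d$.
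\begin{enumerate}
\item The Galerkin approximation by polynomials of degree $m$ has error $O(1/m)$, uniformly in $d$ (Prop.~\ref{prop:bias}). Its empirical version attains this error with $(C(d+m))^{2m}$ particles (Theorem~\ref{thm:upper}).
\item No algorithm does substantially better (Theorem~\ref{thm:lower}). For $d^{-1/2}\le\delta\le\delta_0$, the minimax number of particles for accuracy $\delta$ is $d^{\Theta(1/\delta)}$ (Corollary~\ref{cor:main}).
\item The kernel-based algorithm has worst-case error bounded away from zero for $2\le N\le\exp(cd^{1/3})$, however its bandwidth is chosen from the particles (Theorem~\ref{thm:kernel}).
\end{enumerate}
In the worst case over this class, therefore, the Galerkin algorithm scales polynomially with the dimension and the basis-free algorithm does not. As in~\cite{TM16,TMM}, the results are about a single gain computation. The propagation of errors through the filter is not studied.

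Several ideas come from recent work on high-dimensional approximation. Bizeul and Klartag~\cite{BK26} proved that, under a strongly log-concave measure, polynomials approximate functions in $L^2$ at the Gaussian rate. The heat-flow proof builds on Klartag and Putterman~\cite{KP}; see also~\cite[footnote~7]{CGMV} and~\cite[App.~H]{score}. Our Lemma~\ref{lem:jackson} is that argument under a weaker curvature assumption, and we claim no novelty for it. It does not by itself bound the Galerkin error, which requires approximating $\nabla\phi$ by the \emph{gradient} of a polynomial. That step is supplied by Prop.~\ref{prop:bias}. The lower bound uses truncated and smoothed random polynomials, a device taken from the entropy estimates for Lipschitz regression in~\cite{BK25}. For spectral problems, minimax rates in fixed dimension appear in~\cite{CD}, and advantages of Galerkin methods over graph Laplacians under smoothness assumptions are discussed in~\cite{PB,CB}. The degeneration of kernel matrices in high dimensions is studied in~\cite{EK}.

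Sec.~\ref{sec:prelim} contains the problem statement and the assumptions. The Galerkin algorithm, the lower bound and the kernel-based algorithm are treated in Secs.~\ref{sec:galerkin}, \ref{sec:lower} and~\ref{sec:kernel}. The proofs are in the Appendix.

\section{Mathematical Preliminaries}
\label{sec:prelim}

Throughout, $\rho=e^{-V}$ is a positive continuous probability density on $\R^d$, and $\gamma$ is the standard Gaussian density. The inner product and norm of $L^2(\rho)$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, also for vector- and tensor-valued functions. The space $H^1(\rho)$ consists of the functions that lie in $L^2(\rho)$ together with their weak gradient. The polynomials of total degree at most $m$ form the space $\cP_m$. Equation~\eqref{eq:poisson} is understood weakly: $\phi\in H^1(\rho)$ has mean zero and
\begin{equation}
\ip{\nabla\phi}{\nabla g}=\ip{h-\hat h}{g},\qquad\forall g\in H^1(\rho).
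\label{eq:weak}
\end{equation}

\newP{Problem statement} An \emph{algorithm} is a measurable, possibly randomized, map from $N$ independent samples $X^1,\dots,X^N$ of $\rho$ to vectors $\K^1,\dots,\K^N\in\R^d$. It may depend on $h$ but not on $\rho$. Its risk is
\[
\cR:=\E\min\Big\{1,\ \frac1N\sum_{i=1}^N|\K^i-\K(X^i)|^2\Big\}.
\]
It has \emph{accuracy} $\delta$ if $\cR\le\delta^2$. The norm $|\cdot|$ is Euclidean, with no division by $d$. The truncation discounts the rare samples for which the Galerkin matrix is nearly singular, and it makes the lower bounds stronger. Note that
\begin{equation}
\cR\ge\frac1N\sum_{i=1}^N\E\min\{1,|\K^i-\K(X^i)|^2\}.
\label{eq:perparticle}
\end{equation}

\medskip

Let $X\sim\rho$ and $\xi\sim\gamma$ be independent. For $s>0$ put $Y_s=X+\sqrt s\,\xi$, and let $\rho_s=e^{-V_s}$ be its density. Differentiation gives
\begin{equation}
\nabla^2V_s(y)=s^{-1}I-s^{-2}\Cov(X\mid Y_s=y).
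\label{eq:hess}
\end{equation}
The assumptions involve constants $v>0$, $\beta\ge0$ and $\ell\ge\max\{1,\beta\}$.

\begin{itemize}
\item {\bf Assumption A1:} For all $s>0$, $\nabla^2V_s\succeq\kappa(s)I$, where
\[
\kappa(s):=\frac1{v+s}-\frac{\beta v}{(v+s)^2}.
\]
\item {\bf Assumption A2:} $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le\ell/v$ on $\R^d$.
\item {\bf Assumption A3:} The function $h$ is $1$-Lipschitz.
\end{itemize}

Assumption A1 is a multiscale Bakry--\'Emery condition in the sense of~\cite{BB}. By~\eqref{eq:hess} it is equivalent to
\begin{equation}
\Cov(X\mid Y_s)\preceq\Big(\frac1\alpha+\frac{\beta}{v\alpha^2}\Big)I,\qquad\alpha:=\frac1v+\frac1s.
\label{eq:cov}
\end{equation}

\begin{example}
If $\nabla^2V\succeq I/v$, the Brascamp--Lieb inequality gives~\eqref{eq:cov} with $\beta=0$. In particular, the densities with
\begin{equation}
\tfrac12I\preceq\nabla^2V\preceq2I
\label{eq:wellcond}
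\end{equation}
satisfy A1 and A2 with $(v,\beta,\ell)=(2,0,4)$.
\end{example}

\medskip

\begin{example}
Let $V=U+W$ with $\nabla^2U\succeq I$, $|\nabla W|\le a$ and $\nabla^2W\succeq-bI$. Then A1 holds with $v=1$ and $\beta=(a+\sqrt{2b})^2$. Indeed, for $\alpha\ge2b$ the conditional covariance is at most $(\alpha-b)^{-1}\le\alpha^{-1}+2b\alpha^{-2}$. For $\alpha<2b$ use the following bound from~\cite{BP}: an $\alpha$-convex potential plus an $a$-Lipschitz function defines a law with covariance at most $(\alpha^{-1/2}+a/\alpha)^2I$.

After scaling, this covers the densities assumed in~\cite{TM16}. It also covers the posterior $\exp(hZ_t-h^2t/2-U)$ of the static filtering problem when $h$ and its first two derivatives are bounded. In that case $\beta$ depends only on these bounds, on $t$ and on $|Z_t|$.
\end{example}

\medskip

\begin{example}
Let $\rho$ be a mixture of the Gaussians $N(\theta,vI)$ with $|\theta|\le R$. Then
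\[
\nabla^2V_s=(v+s)^{-1}I-(v+s)^{-2}\Cov(\theta\mid Y_s),
\]
so A1 and A2 hold with $\beta=R^2/v$ and $\ell=\max\{1,\beta\}$. Both assumptions pass to products with the same constants. Thus the $d$-fold product of the bimodal density in~\cite{TM16}, which has $2^d$ modes, satisfies them with constants independent of $d$.
\end{example}

\medskip

The following lemma is proved in Appendix~\ref{app:heat}. For $\beta=0$ it is the theorem of~\cite{BK26}.

\begin{lemma}
\label{lem:jackson}
Assume A1 and put $\sigma^2:=ve^\beta$. For $g\in H^1(\rho)$ and $m\ge0$,
\begin{equation}
\min_{p\in\cP_m}\|g-p\|^2\le\frac{\sigma^2}{m+1}\|\nabla g\|^2.
\label{eq:jackson}
\end{equation}
\end{lemma}

\medskip

The case $m=0$ is the Poincar\'e inequality. Hence~\eqref{eq:weak} has a unique solution for every $h\in L^2(\rho)$, and
\begin{equation}
\|\nabla\phi\|\le\sigma\|h-\hat h\|\le\sigma^2\|\nabla h\|,
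\label{eq:apriori}
\end{equation}
where the second inequality is for $h\in H^1(\rho)$.

\section{Polynomial Galerkin Approximation of the Gain}
\label{sec:galerkin}

\newP{Weak formulation} The Galerkin solution $\phi^{(m)}\in\cP_m$ satisfies~\eqref{eq:weak} for all $g\in\cP_m$. Its error is
\[
\cE_m(\rho,h):=\|\nabla\phi-\nabla\phi^{(m)}\|=\min_{p\in\cP_m}\|\nabla\phi-\nabla p\|.
\]
The empirical solution $\phi^{(m,N)}\in\cP_m$ satisfies
\begin{equation}
\sum_{i=1}^N\nabla\phi^{(m,N)}(X^i)\cdot\nabla g(X^i)=\sum_{i=1}^N\big(h(X^i)-\hat h^{(N)}\big)g(X^i)
\label{eq:emp}
\end{equation}
for all $g\in\cP_m$, where $\hat h^{(N)}$ is the sample mean of $h$. The algorithm returns $\K^i=\nabla\phi^{(m,N)}(X^i)$, or zero if~\eqref{eq:emp} has no solution that is unique up to constants. This is a linear system with $M=\binom{d+m}{m}-1$ unknowns. It can be assembled in the monomial basis, with no knowledge of $\rho$.

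\newP{Convergence analysis} The first result replaces the eigenfunctions in~\cite[Prop.~1]{TM16} by polynomials, and it bounds the error in the gain itself. The proof is in Appendix~\ref{app:bias}.

\begin{proposition}
\label{prop:bias}
Assume A1. For all $d,m\ge1$:
\begin{enumerate}
\item[(i)] If $h\in L^2(\rho)$, then
\[
\cE_m(\rho,h)^2\le\frac{128(1+\beta)e^{2\beta}v}{m+1}\,\|h-\hat h\|^2.
\]
\item[(ii)] If A2 also holds and $h\in H^1(\rho)$, then
\[
\cE_m(\rho,h)\le\frac{432\,\ell e^{2\beta}v}{m+1}\,\|\nabla h\|.
\]
\end{enumerate}
\end{proposition}

\medskip

\begin{remark}
Both rates are optimal. If $\rho=\gamma$ and $h$ is a Hermite polynomial of degree $m+1$, then $\cE_m^2=\|h\|^2/(m+1)=\|\nabla h\|^2/(m+1)^2$.
\end{remark}

\medskip

\begin{remark}
Applying~\eqref{eq:jackson} to each component of $\K$ gives a polynomial vector field near $\K$. That field need not be a gradient, while~\eqref{eq:weak} only supplies the inner products of $\K$ with gradients. The proof therefore takes another route. It shows that the error for $\rho$ is at most a small term plus half of the normalized error for a smoothed problem with density $\rho_s$, where $s$ is of order $1/m$. The smoothed problem satisfies the same assumptions, so the worst-case error can be absorbed into the left-hand side.
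\end{remark}

\medskip

The sampling error is included next. The proof is in Appendix~\ref{app:upper}.

\begin{theorem}
\label{thm:upper}
Assume A1--A3. Let $m\ge1$ and
\[
\Gamma:=\big(14\,\ell e^\beta(d+m)\big)^m .
\]
There is a constant $C=C(v,\beta,\ell)$ such that:
\begin{enumerate}
\item[(i)] With probability at least $1-14m\Gamma/\sqrt N$, equation~\eqref{eq:emp} has a solution that is unique up to constants, and
\[
\|\nabla\phi^{(m,N)}-\K\|\le C/m.
\]
\item[(ii)] If $N\ge196\,m^6\Gamma^2$, then $\cR\le C/m^2$.
\end{enumerate}
\end{theorem}

\medskip

For a fixed accuracy the degree does not depend on $d$. Both the number of particles and the number of arithmetic operations are then polynomial in $d$.

\section{Lower Bound for Gain Function Approximation}
\label{sec:lower}

The exponent of $d$ in Theorem~\ref{thm:upper} is proportional to the inverse of the accuracy. This is unavoidable, even for a linear observation function and a nearly Gaussian density. The proof is in Appendix~\ref{app:lower}.

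\begin{theorem}
\label{thm:lower}
There is an absolute constant $c\in(0,\frac12)$ with the following property. Let $h(x)=x_1$, let $k\ge1$ be an integer with $k^2\le d-1$, and let
\[
1\le N\le c\,\lfloor(d-1)/k\rfloor^{k}.
\]
Then every algorithm has $\cR\ge c/k^2$ for some density that satisfies~\eqref{eq:wellcond}.
\end{theorem}

\medskip

\begin{corollary}
\label{cor:main}
Fix $v\ge2$, $\beta\ge0$ and $\ell\ge\max\{2v,\beta\}$. Let $N^*(d,\delta)$ be the least $N$ for which some algorithm has accuracy $\delta$ for all $(\rho,h)$ satisfying A1--A3. There are positive constants $c',C',\delta_0$, depending only on $(v,\beta,\ell)$, such that
\[
d^{\,c'/\delta}\le N^*(d,\delta)\le d^{\,C'/\delta}\qquad\text{for }d^{-1/2}\le\delta\le\delta_0 .
\]
The upper bound is attained by the polynomial Galerkin algorithm.
\end{corollary}

\begin{proof}
For the upper bound, take $m=\lceil\sqrt C/\delta\rceil$ in Theorem~\ref{thm:upper} and note that $m=O(\sqrt d)$.

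For the lower bound, note that the class contains the densities~\eqref{eq:wellcond}. Let $k$ be the largest integer below $\sqrt c/\delta$. If $\delta_0$ is small, then $d\ge\delta_0^{-2}$ is large, $k\ge\sqrt c/(2\delta)$ and $k^2\le d-1$. Moreover
\[
c\lfloor(d-1)/k\rfloor^k\ge c\,d^{k/3}\ge d^{k/4}.
\]
Now apply Theorem~\ref{thm:lower}.
\end{proof}

\section{Kernel-Based Approximation of the Gain}
\label{sec:kernel}

\newP{Semigroup formulation} For a bandwidth $\epsilon>0$, the algorithm of~\cite{TM16,TMM} replaces $e^{\epsilon\Delta_\rho}$ by the Markov matrix
\[
T_{ij}=\frac{g_{ij}n_j^{-1/2}}{\sum_lg_{il}n_l^{-1/2}},\quad
g_{ij}=e^{-\frac{|X^i-X^j|^2}{4\epsilon}},\quad n_i=\sum_lg_{il}.
\]
Let $\pi$ be its stationary distribution and let $H_i=h(X^i)$. The algorithm solves
\begin{equation}
\Phi=T\Phi+\epsilon\,(H-\pi(H)),
\label{eq:fixed}
\end{equation}
sets $r=\Phi+\vartheta\epsilon H$, and returns
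\begin{equation}
\K^i=\frac1{2\epsilon}\sum_jT_{ij}r_j(X^j-\bar X^i),\qquad\bar X^i=\sum_lT_{il}X^l.
\label{eq:kgain}
\end{equation}
The version of~\cite{TMM} has $\vartheta=1$. The choice $\vartheta=0$ is the version of~\cite{TM16}, with the centering in~\eqref{eq:fixed} and the factor $1/(2\epsilon)$ included as in~\cite{TMM}.

\newP{Error in high dimensions} The following result is proved in Appendix~\ref{app:kernel}.

\begin{theorem}
\label{thm:kernel}
There is an absolute constant $c>0$ with the following property. Let $\rho=\gamma$, $\vartheta\in\{0,1\}$ and
\[
2\le N\le\exp(c\,d^{1/3}).
\]
Let $\epsilon$ be any positive measurable function of $(X^1,\dots,X^N)$. Then there is a $1$-Lipschitz function $h$, with $|h|\le1$, for which the algorithm~\eqref{eq:fixed}--\eqref{eq:kgain} has $\cR\ge c$.
\end{theorem}

\medskip

\begin{remark}
For such $N$ the matrix $T$ has only two regimes. If its diagonal is not small, the maximum principle shows that a change in $h(X^i)$ is amplified in $\K^i$ by a factor of order $\sqrt d$. Otherwise all rows of $T$ are almost uniform, and the algorithm cannot resolve a non-constant gain. The theorem covers every deterministic bandwidth and every rule based on interparticle distances. It does not cover bandwidths tuned to $h$, and we do not claim that the exponent $1/3$ is optimal.
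\end{remark}

\appendix

\subsection{Proof of Lemma~\ref{lem:jackson}}
\label{app:heat}

The argument follows~\cite{KP,BK26,CGMV}. We give it in full because~\eqref{eq:energy} and~\eqref{eq:pairing} below are needed again.

\newP{Preliminaries} By A1, $\rho_s$ is strongly log-concave for large $s$. By Jensen's inequality, $\E e^{a|X|^2}<\infty$ for some $a>0$. It follows that polynomials are dense in $H^1(\rho)$, and likewise in each $H^1(\rho_s)$. Indeed, smooth compactly supported functions are dense. These are limits of their periodizations, hence of trigonometric polynomials, and the Taylor series of a trigonometric polynomial converges in $H^1(\rho)$.

Write $\ip{\cdot}{\cdot}_s$ and $\|\cdot\|_s$ for $L^2(\rho_s)$, and put $L_s=\Delta_{\rho_s}$. For $f\in L^2(\rho)$ let
\[
f_s(y)=Q_sf(y):=\E[f(X)\mid Y_s=y].
\]
The operator $Q_s:L^2(\rho)\to L^2(\rho_s)$ is a contraction.

The Gaussian likelihood decreases in $|x-y|$, so $\E[|X-y|^p\mid Y_s=y]\le\E|X-y|^p$. Hence, for polynomial $f$, all derivatives of $f_s$ and $V_s$ grow at most polynomially in $y$, locally uniformly in $s>0$. This justifies the differentiations and integrations by parts below.

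\newP{Evolution in $s$} Let $f$ and $g$ be polynomials. Both $\rho_s$ and $f_s\rho_s$ solve the heat equation, so $\partial_sf_s=\Box f_s$ with $\Box=\frac12\Delta-\nabla V_s\cdot\nabla$. For a function $u(s,y)$ one has
\[
\frac{\mathrm d}{\mathrm ds}\int u\,\rho_s=\int(\partial_su-\Box u)\,\rho_s .
\]
Put $D_g(s)=\|\nabla g_s\|_s^2$. The choices $u=f_sg_s$ and $u=|\nabla g_s|^2$ give
\begin{align}
\tfrac{\mathrm d}{\mathrm ds}\ip{f_s}{g_s}_s&=-\ip{\nabla f_s}{\nabla g_s}_s=\ip{f_s}{L_sg_s}_s,\label{eq:d1}\\
D_g'&=-\|\nabla^2g_s\|_s^2-2\ip{\nabla^2V_s\nabla g_s}{\nabla g_s}_s.\nonumber
\end{align}
Bochner's identity~\cite{BGL} states that
\begin{equation}
\|\Delta_\rho u\|^2=\|\nabla^2u\|^2+\ip{\nabla^2V\,\nabla u}{\nabla u}.
\label{eq:bochner}
\end{equation}
Applied to $\rho_s$, together with A1, it yields $D_g'\le-\|L_sg_s\|_s^2-\kappa D_g$. Define
\[
w(s):=\exp\int_0^s\kappa(t)\ud t=\Big(1+\frac sv\Big)e^{-\beta s/(v+s)}.
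\]
Then
\begin{equation}
(wD_g)'\le-w\,\|L_sg_s\|_s^2 .
\label{eq:d2}
\end{equation}

As $s\downarrow0$,
\[
\E\Var(g(X)\mid Y_s)\le\E(g(X)-g(Y_s))^2=s\|\nabla g\|^2+o(s).
\]
Also $\nabla g_s=s^{-1}\Cov(g(X),X\mid Y_s)$, and $\Cov(X\mid Y_s)\preceq(s+o(s))I$ by~\eqref{eq:cov}. Therefore $\limsup_{s\downarrow0}D_g(s)\le\|\nabla g\|^2$ and $\ip{f_s}{g_s}_s\to\ip fg$. Integrating~\eqref{eq:d2} and~\eqref{eq:d1},
\begin{gather}
w(s)\|\nabla g_s\|_s^2+\int_0^sw(t)\|L_tg_t\|_t^2\ud t\le\|\nabla g\|^2,\label{eq:energy}\\
\ip fg=\ip{f_s}{g_s}_s-\int_0^s\ip{f_t}{L_tg_t}_t\ud t.\label{eq:pairing}
\end{gather}
By~\eqref{eq:energy} and density, \eqref{eq:pairing} extends to all $f\in L^2(\rho)$.

\newP{Decay for large $s$} Let $f\ne0$ be a polynomial orthogonal to $\cP_m$. Put $k=m+1$ and $F(s)=\|f_s\|_s^2$. Then $F>0$, because Gaussian convolution is injective. We claim that $F(s)=O(s^{-k})$, where the constant may depend on $f$, $\rho$ and $d$. Define
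\[
n_f(u,z)=\E\big[f(X)\,e^{zX\cdot u-z^2|X|^2/2}\big].
\]
Then $F(s)=\int(n_f^2/n_1)(u,s^{-1/2})\,\gamma(u)\ud u$.

For a small $z_0\in(0,\frac12)$, the function $n_f(u,\cdot)$ is analytic on the complex disc $|z|\le z_0$ and is bounded there by $Ce^{z_0|u|^2/2}$. By orthogonality it vanishes to order $k$ at $z=0$. The Schwarz lemma gives $|n_f|\le C|z/z_0|^ke^{z_0|u|^2/2}$. For real $z\in[0,z_0]$, Jensen's inequality gives $1/n_1\le Ce^{C|u|}$. The claim follows.

\newP{Conclusion} By~\eqref{eq:d1}, $F'=-D_f$ and $D_f^2\le F\|L_sf_s\|_s^2$. Together with~\eqref{eq:d2}, this shows that $wD_f/F$ is non-increasing. Let $\lambda$ be its limit at infinity. Since $w(s)/s\to\sigma^{-2}$, we have $-s(\log F)'\to\sigma^2\lambda$. The decay of $F$ forces $\sigma^2\lambda\ge k$. Hence $F/w\le\sigma^2D_f/k$ for all $s$, and
\[
\int_0^\infty\frac{F}{w}\ud s\le\frac{\sigma^2}{k}\|f\|^2.
\]
Now let $g$ be a polynomial and let $f$ be $g$ minus its projection on $\cP_m$. Let $s\to\infty$ in~\eqref{eq:pairing}, and use the Cauchy--Schwarz inequality and~\eqref{eq:energy}:
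\[
\|f\|^2=\ip fg\le\sigma k^{-1/2}\|f\|\,\|\nabla g\|.
\]
This is~\eqref{eq:jackson} for polynomials. The general case follows by density.

\subsection{Proof of Proposition~\ref{prop:bias}}
\label{app:bias}

Assume $\hat h=0$ and put $k=m+1$.

\newP{Step 1 (the assumptions are preserved)} Since $(\rho_s)_t=\rho_{s+t}$, the density $\rho_s$ satisfies A1 with constants $(v+s,\beta)$. Suppose that A2 also holds. The conditional law of $X$ given $Y_s$ has a potential with Hessian at most $(\ell/v+1/s)I$. The Cram\'er--Rao inequality then gives $\Cov(X\mid Y_s)\succeq(\ell/v+1/s)^{-1}I$. By~\eqref{eq:hess} and A1,
\[
-\frac{\beta}{v+s}I\preceq\nabla^2V_s\preceq\frac{\ell}{v+\ell s}I\preceq\frac{\ell}{v+s}I.
\]
Thus $\rho_s$ satisfies A2 with constants $(v+s,\ell)$.

\newP{Step 2 (a recursion)} The adjoint of $Q_s$ is the heat operator $G_su(x)=\E u(x+\sqrt s\,\xi)$. It maps $\cP_m$ into $\cP_m$, and
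\[
\nabla G_su=G_s\nabla u=s^{-1/2}\,\E[u(\cdot+\sqrt s\,\xi)\,\xi].
\]
The inequalities of Jensen and Bessel give
\begin{equation}
\|\nabla G_su\|\le\|\nabla u\|_s,\qquad\|\nabla G_su\|\le s^{-1/2}\|u\|_s .
\label{eq:smooth}
\end{equation}
These hold for polynomials, and so for all $u\in H^1(\rho_s)$.

Let $\psi$ solve the Poisson equation for the pair $(\rho_s,h_s)$. Let $p\in\cP_m$ be its Galerkin approximation, and let $q$ be the $L^2(\rho_s)$ projection of $\psi-p$ on $\cP_m$. By~\eqref{eq:smooth} and Lemma~\ref{lem:jackson} for $\rho_s$,
\begin{align*}
\|\nabla G_s(\psi-p-q)\|&\le s^{-1/2}\|\psi-p-q\|_s\\
&\le\Big(\frac{(v+s)e^\beta}{sk}\Big)^{1/2}\|\nabla(\psi-p)\|_s.
\end{align*}
Put $J:=\|\nabla(\phi-G_s\psi)\|$. Since $G_s(p+q)\in\cP_m$,
\begin{equation}
\cE_m(\rho,h)\le J+\Big(\frac{(v+s)e^\beta}{sk}\Big)^{1/2}\cE_m(\rho_s,h_s).
\label{eq:rec}
\end{equation}
Moreover, $\ip{\nabla\phi}{\nabla G_s\psi}=\ip{h}{G_s\psi}=\ip{h_s}{\psi}_s=\|\nabla\psi\|_s^2$. Expanding $J^2$ and using~\eqref{eq:smooth},
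\begin{equation}
J^2\le\|\nabla\phi\|^2-\|\nabla\psi\|_s^2 .
\label{eq:J}
\end{equation}

\newP{Step 3 (part (i))} For a polynomial $g$, \eqref{eq:energy} and~\eqref{eq:pairing} give
\begin{align*}
2\ip hg-\|\nabla g\|^2
&\le2\ip{\nabla\psi}{\nabla g_s}_s-w(s)\|\nabla g_s\|_s^2\\
&\hspace{-8mm}+\int_0^s\big(2\|h\|\,\|L_tg_t\|_t-w(t)\|L_tg_t\|_t^2\big)\ud t\\
&\le\frac{\|\nabla\psi\|_s^2}{w(s)}+\|h\|^2\int_0^s\frac{\ud t}{w(t)}.
\end{align*}
The supremum of the left-hand side over $g$ is $\|\nabla\phi\|^2$. For $t\le s\le v$ we have $w(s)/w(t)\le2$ and $1-w(s)\le\beta s/v$. Multiply by $w(s)$ and use~\eqref{eq:J} and~\eqref{eq:apriori}:
\[
J^2\le s\,(2+\beta e^\beta)\|h\|^2,\qquad s\le v.
\]

Fix $d$, $m$ and $\beta$. Let $S$ be the supremum of $\cE_m(\rho,h)/(\sqrt v\,\|h\|)$ over all $v>0$, all $\rho$ satisfying A1 with $(v,\beta)$, and all $h\ne0$ of mean zero. By~\eqref{eq:apriori}, $S\le e^{\beta/2}$. In particular $S$ is finite, and (i) holds when $k<16e^\beta$.

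For $k\ge16e^\beta$ take $s=16ve^\beta/k\le v$. The factor in~\eqref{eq:rec} is at most $8^{-1/2}$. By Step~1, $\cE_m(\rho_s,h_s)\le S\sqrt{2v}\,\|h\|$. Hence
\[
S\le\big(16e^\beta(2+\beta e^\beta)/k\big)^{1/2}+S/2 .
\]
This gives $S^2\le64e^\beta(2+\beta e^\beta)/k\le128(1+\beta)e^{2\beta}/k$.

\newP{Step 4 (part (ii))} Let $L=\ell/v$ and $s\le1/(2L)$. The conditional law of $X$ given $Y_s=y$ has a potential with Hessian at least $(2s)^{-1}I$. Its Poincar\'e constant is therefore at most $2s$. For a polynomial $g$, differentiate
\[
g_s(y)=\frac{\E[(g\rho)(y+\sqrt s\,\xi)]}{\E[\rho(y+\sqrt s\,\xi)]}
\]
to obtain
\[
\nabla g_s=Q_s\nabla g-\Cov\big(g(X),\nabla V(X)\mid Y_s\big).
\]
For a unit vector $\theta$, the function $\theta\cdot\nabla V$ is $L$-Lipschitz. The conditional Poincar\'e inequality, applied to both factors of each covariance, gives
\begin{gather}
\|\nabla g_s-Q_s\nabla g\|_s\le2sL\|\nabla g\|,\label{eq:comm}\\
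|\ip hg-\ip{h_s}{g_s}_s|=|\E\Cov(h,g\mid Y_s)|\le2s\|\nabla h\|\,\|\nabla g\|.\nonumber
\end{gather}
By density, \eqref{eq:comm} also shows that $h_s\in H^1(\rho_s)$ and $\|\nabla h_s\|_s\le2\|\nabla h\|$. The two Poisson equations yield
\begin{align*}
\ip{\nabla(\phi-G_s\psi)}{\nabla g}&=\ip hg-\ip{h_s}{g_s}_s\\
&\quad+\ip{\nabla\psi}{\nabla g_s-Q_s\nabla g}_s .
\end{align*}
By~\eqref{eq:J} and~\eqref{eq:apriori}, $\|\nabla\psi\|_s\le ve^\beta\|\nabla h\|$. Taking the supremum over polynomials with $\|\nabla g\|\le1$,
\[
J\le2s(1+\ell e^\beta)\|\nabla h\|\le4s\,\ell e^\beta\|\nabla h\|.
\]

Now let $S$ be the supremum of $\cE_m(\rho,h)/(v\|\nabla h\|)$ over all $v>0$, all $\rho$ satisfying A1 and A2 with $(v,\beta,\ell)$, and all non-constant $h\in H^1(\rho)$. By~\eqref{eq:apriori}, $S\le e^\beta$, which proves (ii) when $k<108\ell e^\beta$.

Otherwise take $s=54ve^\beta/k\le v/(2\ell)$. The factor in~\eqref{eq:rec} is at most $1/6$. By Step~1, $\cE_m(\rho_s,h_s)\le3Sv\|\nabla h\|$. Hence $S\le216\,\ell e^{2\beta}/k+S/2$, and (ii) follows.

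\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\newP{Fourth moments} Write $\|\cdot\|_4$ for the norm of $L^4(\rho)$. Let $u$ be a Lipschitz function or a tensor-valued polynomial. The Poincar\'e inequality for $|u|^2$ gives
\[
\|u\|_4^4\le\|u\|^4+4\sigma^2\|u\|_4^2\|\nabla u\|_4^2,
\]
and therefore
\begin{equation}
\|u\|_4^2\le\|u\|^2+4\sigma^2\|\nabla u\|_4^2 .
\label{eq:L4}
\end{equation}

Let $u$ be a polynomial of degree $n\le m$. Put $t_j=\|\nabla^ju\|^2$ and $L=\ell/v$. Integration by parts and~\eqref{eq:bochner}, applied to each component, give
\[
t_{j+1}^2\le t_j\,\|\Delta_\rho\nabla^ju\|^2\le t_j\,(t_{j+2}+Lt_{j+1}).
\]
So $t_{j+1}/t_j\le t_{j+2}/t_{j+1}+L$ for $j<n$. Since $t_{n+1}=0$, we obtain the Markov--Bernstein inequality $t_{j+1}\le(m-j)Lt_j$. Hence $t_j\le\binom mj(Lm)^jt_0$. Iterating~\eqref{eq:L4},
\[
\|u\|_4^2\le\sum_{j=0}^m(4\sigma^2)^jt_j\le B\|u\|^2,\qquad B:=(1+4\ell e^\beta m)^m .
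\]
Since $M\le(e(d+m)/m)^m$, we have $MB\le\Gamma$.

\newP{The linear system} The solution of~\eqref{eq:emp} does not depend on the basis. Choose polynomials $\psi_1,\dots,\psi_M\in\cP_m$ of mean zero whose gradients are orthonormal in $L^2(\rho)$. Put $\bar h=h-\hat h$. The coefficients of $\phi^{(m)}$ are $b_j=\ip{\bar h}{\psi_j}$, and $|b|\le\sigma^2$ by~\eqref{eq:apriori}. Write $\E_N$ for the sample mean. The coefficients of $\phi^{(m,N)}$ solve $A^{(N)}c^{(N)}=b^{(N)}$, where
\begin{align*}
A^{(N)}_{jl}&=\E_N[\nabla\psi_j\cdot\nabla\psi_l],\\
b^{(N)}_j&=\E_N[\bar h\psi_j]-\E_N[\bar h]\,\E_N[\psi_j].
\end{align*}
We have $\|\nabla\psi_j\|_4^2\le B$. By~\eqref{eq:L4}, $\|\psi_j\|_4^2\le5\sigma^2B$ and $\|\bar h\|_4^2\le5\sigma^2$. Summing variances, with $\|\cdot\|_F$ the Frobenius norm,
\begin{align*}
\E\|A^{(N)}-I\|_F&\le MB/\sqrt N\le\Gamma/\sqrt N,\\
\E|b^{(N)}-b|&\le5\sigma^2\sqrt{MB/N}+\sigma^2\sqrt M/N\le6\sigma^2\Gamma/\sqrt N.
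\end{align*}
By Markov's inequality, with probability at least $1-14m\Gamma/\sqrt N$,
\[
\sigma^2\|A^{(N)}-I\|_F+|b^{(N)}-b|\le\sigma^2/(2m).
\]
On this event $\frac12I\preceq A^{(N)}\preceq\frac32I$, and
\[
|c^{(N)}-b|\le2\,|b^{(N)}-b-(A^{(N)}-I)b|\le\sigma^2/m .
\]
Hence $\|\nabla\phi^{(m,N)}-\K\|\le\cE_m+\sigma^2/m$, and (i) follows from Prop.~\ref{prop:bias}(ii).

On the same event, $\E_N|\nabla\phi^{(m,N)}-\nabla\phi^{(m)}|^2\le\frac32\sigma^4/m^2$. The expectation of $\E_N|\nabla\phi^{(m)}-\K|^2$ is $\cE_m^2$. If $N\ge196m^6\Gamma^2$, the event fails with probability at most $m^{-2}$. Thus
\[
\cR\le2\cE_m^2+(3\sigma^4+1)/m^2,
\]
which proves (ii).

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

In this proof, $\ip{\cdot}{\cdot}$, $\|\cdot\|$ and $\E_\gamma$ refer to $\gamma$. We use the standard gradient bound~\cite{BGL}: if $\nabla^2V\succeq\lambda I$ with $\lambda>0$ and $h$ is $1$-Lipschitz, then $|\nabla e^{t\Delta_\rho}h|\le e^{-\lambda t}$. Integrating in $t$,
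\begin{equation}
|\K|\le1/\lambda .
\label{eq:sup}
\end{equation}

\newP{Step 1 (a family of densities)} Write $x=(x_1,z)$. Select $k$ disjoint blocks $z^{(1)},\dots,z^{(k)}$ of coordinates of $z$, each of size $n=\lfloor(d-1)/k\rfloor\ge k$. Consider the $D=n^k$ monomials $z^S$ that contain exactly one coordinate from each block. They are orthonormal Hermite polynomials of degree $k$. For $a\in\R^D$ and $r=\sqrt{k/(k+1)}$ define
\[
p_a=\sum_Sa_Sz^S,\qquad g_a(z)=\E\sgn p_a\big(rz+\sqrt{1-r^2}\,\xi\big).
\]
Since $p_a$ is odd in the first block, $\E_\gamma g_a=0$. Differentiating the Gaussian kernel, with $r^2/(1-r^2)=k$, gives
\[
|g_a|\le1,\qquad|\nabla g_a|\le\sqrt k,\qquad\|\nabla^2g_a\|_{\rm op}\le\sqrt2\,k.
\]
By Mehler's formula,
\begin{equation}
\ip{g_a}{p_a}=r^k\,\E_\gamma|p_a|\ge e^{-1/2}\,\E_\gamma|p_a|.
\label{eq:mehler}
\end{equation}
Let $\eta=1/400$ and $\tau=\eta/k$, and set
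\[
W_a=\tau\cos(\sqrt k\,x_1)\,g_a(z),\qquad\rho_a=(1+W_a)\gamma .
\]
Then $|W_a|\le\tau$, $|\nabla W_a|\le2\eta$ and $\|\nabla^2W_a\|_{\rm op}\le5\eta$. So $\rho_a$ is a probability density that satisfies~\eqref{eq:wellcond}. It is even in $x_1$, so $\hat h=0$. Denote its gain by $\K_a$.

\newP{Step 2 (the gain is correlated with $a$)} Put $U_a=\K_a-e_1$, where $e_1$ is the first coordinate vector. By~\eqref{eq:weak} and Gaussian integration by parts, for all $u\in H^1(\gamma)$,
\begin{align}
\E_\gamma[(1+W_a)U_a\cdot\nabla u]&=\E_\gamma[W_a(x_1u-\partial_1u)]\nonumber\\
&=\E_\gamma[u\,\partial_1W_a].\label{eq:pert}
\end{align}
Take for $u$ the potential of $U_a$ with $\E_\gamma u=0$. By the Gaussian Poincar\'e inequality, the middle term is at most $2\tau\|U_a\|$. Hence $\|U_a\|\le3\tau$.

Next let $u_a=-k^{-1/2}\sin(\sqrt k\,x_1)\,p_a(z)$. Since $\|p_a\|=|a|$ and $\|\nabla p_a\|^2=k|a|^2$, the map $a\mapsto\nabla u_a$ is a linear isometry. Note that $\E_\gamma\sin^2(\sqrt kx_1)\ge0.43$. Then~\eqref{eq:pert} and~\eqref{eq:mehler} give
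\begin{equation}
\ip{U_a}{\nabla u_a}\ge0.26\,\tau\,\E_\gamma|p_a|-3\tau^2|a|.
\label{eq:corr}
\end{equation}

Draw $a$ from $N(0,I/D)$. Given $z$, the value $p_a(z)$ is a centered Gaussian with standard deviation $\prod_j(|z^{(j)}|/\sqrt n)$. Since $\E_\gamma|z^{(j)}|\ge n/\sqrt{n+1}$, the mean of $\E_\gamma|p_a|$ over $a$ is at least
\[
\sqrt{2/\pi}\,\big(n/(n+1)\big)^{k/2}\ge\sqrt{2/(\pi e)}>0.48 .
\]
Call $a$ \emph{typical} if $\E_\gamma|p_a|\ge0.4$ and $|a|\le2$. Both quantities are $1$-Lipschitz in $a$. By Gaussian concentration, $a$ is typical with probability at least $1-2e^{-c_1D}$, where $c_1=5\cdot10^{-5}$. For typical $a$, \eqref{eq:corr} yields
\[
\ip{U_a}{\nabla u_a}\ge0.08\,\tau .
\]

\newP{Step 3 (the particles do not determine the gain)} Let $\hat\K\in L^2(\gamma)$ be any vector field computed, possibly with randomization, from at most $N$ samples of $\rho_a$. Define $\hat a\in\R^D$ by requiring $\hat a\cdot b=\ip{\hat\K-e_1}{\nabla u_b}$ for all $b\in\R^D$. Suppose that $a$ is typical and $\|\hat\K-\K_a\|\le0.02\tau$. Then $|\hat a|\le4\tau$ and $\hat a\cdot a\ge0.04\tau$. So $\hat a\ne0$ and
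\begin{equation}
a\cdot\hat a/|\hat a|\ge0.01 .
\label{eq:event}
\end{equation}
If the samples were drawn from $\gamma$, independently of $a$, the event~\eqref{eq:event} would have probability at most $e^{-c_1D}$. The true joint law has density at most $(1+\tau)^N\le e^N$ with respect to that law. Hence, for $1\le N\le c_1D/4$,
\begin{equation}
{\sf P}\big[\|\hat\K-\K_a\|\le0.02\tau\big]\le e^{N-c_1D}+2e^{-c_1D}<\tfrac12 .
\label{eq:fail}
\end{equation}

\newP{Step 4 (from particles to vector fields)} Suppose that an algorithm has $\cR\le\delta^2$ for every $\rho_a$. Pick an index $i$ uniformly at random. Define $\hat\K(x)$ by replacing $X^i$ with $x$, running the algorithm, and projecting its $i$-th output on the ball of radius $2$.

By~\eqref{eq:sup}, $|\K_a|\le2$. The projection therefore does not increase the error, and it leaves an error of at most $4$. By~\eqref{eq:perparticle},
\[
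\E\int|\hat\K-\K_a|^2\rho_a\ud x\le16\delta^2 .
\]
Since $\rho_a\ge(1-\eta)\gamma$, it follows that $\E\|\hat\K-\K_a\|^2\le17\delta^2$. Thus $\|\hat\K-\K_a\|\le6\delta$ with probability greater than $\frac12$. For $\delta=\tau/300$ this contradicts~\eqref{eq:fail}. The theorem follows with $c=\min\{c_1/4,(\eta/300)^2\}$.

\subsection{Proof of Theorem~\ref{thm:kernel}}
\label{app:kernel}

All constants in this proof are absolute. The constants $c_0$ and $C_0$ are fixed first, then a small $\eta\in(0,\frac12]$, and finally $c$. Since $\log2\le cd^{1/3}$, a small $c$ makes $d$ large.

\newP{Step 1 (the observation function)} Let $n=\lceil\log_2N\rceil+2$, so that $n<d$. Give each orthant of $\R^n$ an independent uniform sign. Let $\zeta(x)$ be the sign of the orthant containing $(x_2,\dots,x_{n+1})$, and define
\[
h(x)=\tfrac12\cos x_1+\tfrac12\zeta(x)\min\{1,|x_2|,\dots,|x_{n+1}|\}.
\]
For every choice of signs, $h$ is $1$-Lipschitz and $|h|\le1$. By~\eqref{eq:sup}, $|\K|\le1$. The Poisson equation separates, and the first component of the gain is the odd function
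\[
\K_1(x)=-\tfrac12\int_0^{x_1}(\cos y-e^{-1/2})\,e^{(x_1^2-y^2)/2}\ud y .
\]
For $x_1\in[\frac12,\frac34]$ it is at most $-1/40$.

Put $\mathcal L_i=\min\{1,|\K^i-\K(X^i)|^2\}$. By~\eqref{eq:perparticle}, it suffices to bound $\E[\mathcal L_i+\mathcal L_j]$ below by an absolute constant for each pair $i\ne j$. Here the expectation includes the signs. Some choice of signs then has the required risk.

\newP{Step 2 (a good event)} Fix $i\ne j$ and consider these conditions on the particles:
\begin{enumerate}
\item[(a)] $X_1^i\in[\frac12,\frac34]$, $-X_1^j\in[\frac12,\frac34]$ and $\frac1N\sum_l|X_1^l|\le2$.
\item[(b)] The coordinates $2,\dots,n+1$ of $X^i$ and of $X^j$ have absolute value at least $1/n$.
\item[(c)] Neither $X^i$ nor $X^j$ shares its orthant with another particle.
\end{enumerate}
The three conditions are independent. The probability of (a) is bounded below by Markov's inequality. That of (b) is at least $(1-0.8/n)^{2n}\ge1/25$, and that of (c) is at least $1-2N2^{-n}\ge\frac12$. So they hold together with probability at least $2c_0>0$.

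Put $\Theta=C_0\sqrt{d\log N}$. For $c$ small, $\Theta\le\eta d/4$. For $C_0$ large, Bernstein's inequality and a union bound show that, with probability at least $1-c_0$,
\begin{equation}
\big||X^l|^2-d\big|\le\Theta,\qquad|X^l\cdot X^{l'}|\le\Theta,\qquad\forall\,l\ne l'.
\label{eq:geom}
\end{equation}
Fix particles that satisfy (a)--(c) and~\eqref{eq:geom}, an event of probability at least $c_0$. This fixes $\epsilon$, $T$ and $\pi$. Only the signs remain random.

\newP{Step 3 (the case $T_{ll}\ge\eta$ for all $l$)} One of $\pi_i,\pi_j$ is at most $\frac12$, say $\pi_i$. The output of the algorithm is linear in $H$. Consider its response when $H$ is the $i$-th coordinate vector of $\R^N$.

By~\eqref{eq:fixed}, $\Phi_l<(T\Phi)_l$ for $l\ne i$. So $\Phi$ attains its maximum at $i$, and so does $r$. Also
\[
\sum_lT_{il}(r_i-r_l)\ge\epsilon(1-\pi_i)\ge\epsilon/2 .
\]
Formula~\eqref{eq:kgain} can be written as
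\[
\K^i=\frac1{2\epsilon}\sum_{l\ne i}T_{il}(r_i-r_l)(\bar X^i-X^l),
\]
with non-negative coefficients. By~\eqref{eq:geom}, for $l\ne i$,
\[
X^i\cdot(\bar X^i-X^l)\ge T_{ii}d-2\Theta\ge\eta d/2 .
\]
Hence $X^i\cdot\K^i\ge\eta d/8$. As $|X^i|\le2\sqrt d$, the response has norm at least $\eta\sqrt d/16$.

Return to the function $h$, and reverse the sign of the orthant of $X^i$. By (b) and (c), this changes $H_i$ by at least $1/n$ and leaves the other entries of $H$ unchanged. So $\K^i$ changes by at least $\eta\sqrt d/(16n)$, which is at least $4$ for $c$ small. For one of the two signs, $|\K^i|\ge2$ and hence $\mathcal L_i=1$. The average of $\mathcal L_i$ over the signs is therefore at least $\frac12$.

\newP{Step 4 (the case $T_{l_0l_0}<\eta$ for some $l_0$)} By~\eqref{eq:geom}, the squared distance between distinct particles lies within $4\Theta\le d$ of $2d$. Since $1\le n_l\le N$ for all $l$,
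\[
2<1/T_{l_0l_0}\le1+N^{3/2}e^{-d/(4\epsilon)} .
\]
Thus $\epsilon>d/(6\log N)$. For $c$ small it follows that
\[
t:=\Theta/\epsilon\le6C_0(\log N)^{3/2}d^{-1/2}\le6C_0c^{3/2}\le\eta .
\]
Put $\bar g=e^{-d/(2\epsilon)}$ and $\bar n=1+(N-1)\bar g$. Each off-diagonal $g_{ll'}$ is within a factor $e^t$ of $\bar g$, and each $n_l$ is within a factor $e^t$ of $\bar n$. So, within a factor $e^{3t}$, the diagonal entries of $T$ equal $1/\bar n$ and the other entries equal $\bar g/\bar n$.

From $T_{l_0l_0}<\eta$ we get $1/N\le1/\bar n=O(\eta)$. Therefore $N\bar g/\bar n=1-(1-\bar g)/\bar n=1+O(\eta)$, and
\begin{equation}
|T_{ll'}-1/N|\le C\eta\,\big(1/N+1_{\{l=l'\}}\big),\qquad\forall\,l,l'.
\label{eq:flat}
\end{equation}

Write $\osc$ for the maximum minus the minimum. For $\eta$ small, \eqref{eq:flat} gives $\osc(T\Phi)\le\frac12\osc\Phi$. Then~\eqref{eq:fixed} gives $\osc\Phi\le4\epsilon$, so $\osc r\le6\epsilon$. Adding a constant to $r$ does not change~\eqref{eq:kgain}, so we may assume $|r|\le6\epsilon$.

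The first component $\K_1^l$ is the covariance of $r/(2\epsilon)$ and $x_1$ under the $l$-th row of $T$. By~\eqref{eq:flat} and (a), for $l\in\{i,j\}$ it differs by $O(\eta)$ from the same covariance under uniform weights. Fix $\eta$ so small that $|\K_1^i-\K_1^j|\le1/40$. By (a), the exact values satisfy $|\K_1(X^i)-\K_1(X^j)|\ge1/20$. Hence $\mathcal L_i+\mathcal L_j\ge80^{-2}$ for every choice of signs.

Steps 3 and 4 together give $\E[\mathcal L_i+\mathcal L_j]\ge80^{-2}c_0$. After decreasing $c$ if necessary, this proves the theorem.

\end{document}
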